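\documentclass[11pt]{article}
\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Lottery Tickets Without Over-Parameterization:\\ A Random Network of the Same Size Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong lottery ticket hypothesis says that a random network contains a subnetwork which, without training, competes with a trained network. Existing proofs take the random network to be both deeper and wider than the target. We prove the hypothesis for two networks with \emph{the same architecture}. Fix any depth and let the width $n$ be large enough. For every ReLU target with bounded spectral norms and weights of size $O(1/\sqrt n)$, and every distribution on the unit ball, a random network of that depth and width contains, with high probability, a subnetwork whose rescaled output is close to the target on all but a small fraction of inputs. The subnetwork keeps an arbitrarily small constant fraction of the weights. The result is asymptotic: the width our proof requires is extremely large.
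\end{abstract}

\section{Introduction}

Frankle and Carbin \cite{frankle} observed that a randomly initialized network contains a sparse subnetwork which can be trained to the accuracy of the whole. Zhou et al.\ \cite{zhou} and Ramanujan et al.\ \cite{ramanujan} then found subnetworks that are accurate with no training at all, and the latter conjectured that every sufficiently large random network has one. This is the \emph{strong lottery ticket hypothesis}. Malach, Yehudai, Shalev-Shwartz and Shamir \cite{malach} gave the first proof. They showed that a target of depth $l$ and width $n$ can be approximated by pruning a random network of depth $2l$ and polynomial width. Later work reduced the overhead to one extra layer and a logarithmic factor in the width \cite{orseau,pensia,burkholz}.

These theorems compare pruning a large network with training a smaller one. The conjecture, in the form recorded in \cite{malach}, asks for more: the subnetwork should compete with the large network itself after training. There is a clear obstacle. A mask provides one bit per weight, while training provides a real number, so the masks of a network cannot approximate all of its weight matrices. This counting argument is the source of the logarithmic lower bound of \cite{pensia}.

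In this work we show that the obstacle disappears when error is measured on a data distribution, as accuracy is. First, we prove that a sufficiently wide random network can be pruned to approximate any bounded target of the same width and the same depth, while keeping only a fraction $\gamma$ of its weights, for any fixed $\gamma>0$. In particular, some sparse subnetwork competes with the best bounded setting of the network's own weights. Second, if the target's activations have bounded fourth moments, a random network that is \emph{narrower} than the target by any constant factor suffices. Third, we show that the main theorem is false for uniform approximation over the ball.

\begin{center}
\begin{tabular}{llll}
\hline
 & depth & width of the random network & error \\ \hline
Malach et al.\ \cite{malach} & $2l$ & $\mathrm{poly}(n,l,1/\epsilon)$ & uniform \\
Pensia et al.\ \cite{pensia} & $2l$ & $O(n\log(nl/\epsilon))$ & uniform \\
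Burkholz \cite{burkholz} & $l+1$ & $O(n\log(nl/\epsilon))$ & uniform \\
Theorem \ref{thm:main}, for $n\ge n_0$ & $l$ & $n$ & any distribution \\ \hline
\end{tabular}
\end{center}

Our construction does not approximate the target's weights. Every neuron of the subnetwork receives more noise than signal, and the work lies in removing the bias that this noise creates. The price is the threshold $n_0$, which is of tower type in the depth. So the result says what pruning can express in the large-width limit, and gives no guarantee at practical widths.

\subsection{Related Work}

\paragraph{Strong Lottery Tickets}
The constructions in \cite{malach,orseau,pensia,burkholz} reproduce each target weight to high precision, by selecting one of many random candidates or a subset sum of them. The same plan underlies results on the density of the ticket inside the random network \cite{natale} and on quantized weights \cite{kumar}. It spends at least one surviving weight on each target weight. Structured pruning is studied in \cite{dacunha,ferre}. We know of no earlier result for a class of dense deep targets in which the random network is no larger than the target.

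\paragraph{Compressing Trained Networks}
Arora et al.\ \cite{arora} compress networks that are assumed to be stable to noise. El Cheairi, Gamarnik and Mazumder \cite{elcheairi} prune wide trained networks by unbiased random perturbations, with no assumption on the data. They also point out that the known lottery ticket theorems give no sparsity relative to the target. Wang, Wang and Ziyin \cite{wang} narrow networks with analytic activations and inputs of small effective dimension. Our targets need not be stable to noise or have low-dimensional inputs. Bounded spectral norms are the natural scale of wide networks that learn features \cite{yang}, and the capacity of such networks grows with the width \cite{vardi}.

\paragraph{Removing Bias by Extrapolation}
Extrapolating from several noise levels to zero noise is an old idea. It appears as SIMEX in statistics \cite{cook} and as zero-noise extrapolation in quantum computing \cite{temme}. Trading bias for a very large variance is also the standard way to estimate the absolute value of a mean \cite{cailow}. For networks, Daniely and Granot \cite{daniely} pass unbiased estimators through nonlinearities using independent copies, and Manita et al.\ \cite{manita} cancel the bias of dropout by enlarging the network. We have no room for even two independent copies. Our main tool, Theorem \ref{thm:extrap}, uses copies that share almost all of their randomness. It rests on Stein's theorem that symmetric Markov semigroups are analytic \cite{stein}.

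\subsection{Notations}
Let $\mathcal X=\{x\in\R^d:\norm x\le1\}$, where $\norm\cdot$ is the Euclidean norm. We write $\sigma(z)=\max\{z,0\}$ for the ReLU and $\rho(z)=\sigma(z)-\sigma(z-1)$ for the \emph{ramp}. A network of depth $l$ and width $n$ is a function
\[
F=A_l\circ\sigma\circ A_{l-1}\circ\dots\circ\sigma\circ A_1,\qquad A_k(h)=W_kh+b_k,
\]
with $n$ neurons in each hidden layer and one output. We treat networks both with and without biases, and we count biases as weights. A \emph{subnetwork} is obtained by setting some weights to zero. A network is \emph{$B$-bounded} if each matrix $M=[W_k\ b_k]$ has spectral norm $\norm M_2\le B$ and largest entry $\norm M_{\max}\le B/\sqrt n$. For a distribution $\mathcal D$ on labeled examples, $L_{\mathcal D}(f)=\E(f(x)-y)^2$.

\section{Approximating a Network by Pruning One of the Same Size}\label{sec:main}

We begin with the main result. In it, $F$ and $G$ either both have biases or both have none.

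\begin{theorem}\label{thm:main}
Fix $l\ge2$, $B\ge1$ and $\epsilon,\gamma,\delta\in(0,1)$. There are $n_0$ and $c>0$, depending only on these parameters, such that the following holds for all $n\ge n_0$ and all $d$. Let $F$ be a $B$-bounded network of depth $l$ and width $n$, and let $\mathcal D$ be any distribution on $\mathcal X$. Let $G$ have the same architecture as $F$, with independent weights from $U([-1/\sqrt n,1/\sqrt n])$. Then with probability at least $1-\delta$, $G$ has a subnetwork $\widetilde G$ that keeps at most a $\gamma$ fraction of the weights of each layer and satisfies
\[
\Prob_{x\sim\mathcal D}\bigl[\,|c\,\widetilde G(x)-F(x)|>\epsilon\,\bigr]\le\epsilon .
\]
Moreover, $\widetilde G$ is produced by a randomized procedure that depends on $F$ and $G$ but not on $\mathcal D$.
\end{theorem}

\begin{remark}
The targets of \cite[Theorem 2.1]{malach} are $1$-bounded when $d\ge n$, and $B$-bounded when $d\ge n/B^2$. For smaller $d$, our bound on the entries of the first layer is stricter than theirs. Without biases, the scale of the initialization only affects $c$, so their initialization $U([-1,1])$ is covered. The factor $c$ does not change the sign of the output, so it is irrelevant for binary classification.
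\end{remark}

The proof is in Appendix \ref{app:main}. Here is the outline. Multiply inputs and activations by $\sqrt n$, so that a typical pre-activation has size $O(1)$. Suppose we keep each random weight with a small probability that depends on its value and on the corresponding target weight. We can arrange that the masked weight is, up to scale, an unbiased estimate of the target weight. A neuron with true pre-activation $z$ then computes $\sigma(z+\text{noise})$, where the noise has large but constant variance. Noise that is independent across neurons averages out by the output. The bias $\E\sigma(z+\text{noise})-\sigma(z)$ does not, and shrinking the noise by duplicating neurons would increase the width.

We cancel the bias with a correction made of $O(1)$ further neurons, whose outputs enter with large signed coefficients. We install it for only a small random fraction $q$ of the neurons and multiply it by $1/q$. This costs few neurons, and we make room for them by deleting a few neurons of the target. The first layer is now nearly unbiased, but it is far noisier than before.

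Next we redesign the remaining layers of the \emph{target} to tolerate this noise. The redesigned network has $O(n)$ units per layer, which is too many. However, all the new units are ramps. Ramps are bounded, so they too can be subsampled at any constant rate when their turn comes. The redesigned network is a target of depth $l-1$, and we finish by induction. Section \ref{sec:noise} states the two results that provide the correction and the redesign.

The only neurons that cannot be subsampled are those whose activations may be very large. If there are none, the random network can be narrower than the target.

\begin{theorem}\label{thm:narrow}
In the setting of Theorem \ref{thm:main} with biases, suppose also that the activation vector $h(x)$ of each hidden layer of $F$ satisfies $\E_{x\sim\mathcal D}\,\frac1n\sum_i(\sqrt n\,h_i(x))^4\le B$. Then $\widetilde G$ can be chosen to use only the first $\gamma n$ neurons of each hidden layer of $G$.
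\end{theorem}

\subsection{Competing with Training, and the Role of the Distribution}

\paragraph{Pruning Competes with Training the Same Network}
Let $\mathcal F_B$ be the set of $B$-bounded networks with the architecture of $G$, and let $\mathrm{clip}$ be the projection onto $[-1,1]$.

\begin{corollary}\label{cor:loss}
Fix $l,B,\epsilon,\gamma,\delta$ as above. There is $c>0$ such that for all large $n$ and every distribution $\mathcal D$ on $\mathcal X\times[-1,1]$, with probability at least $1-\delta$, $G$ has a subnetwork $\widetilde G$ that keeps at most a $\gamma$ fraction of the weights and satisfies
\[
L_{\mathcal D}\bigl(\mathrm{clip}(c\,\widetilde G)\bigr)\le\inf_{F\in\mathcal F_B}L_{\mathcal D}(F)+\epsilon .
\]
\end{corollary}

The infimum does not depend on the initialization. So the ticket competes with the result of training $G$ itself, by any algorithm and on any amount of data, provided the trained weights are $B$-bounded.

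\paragraph{Uniform Approximation Is Impossible}
The exceptional set of inputs in Theorem \ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:uniform}
Let $n$ be a large power of two, $d=2n$, $l=2$ and $c>0$. There is a $4$-bounded target $F$ such that, with probability at least $1-2^{-n^2/10}$, every subnetwork $\widetilde G$ that keeps at most $1\%$ of the weights of $G$ has $\sup_{x\in\mathcal X}|c\,\widetilde G(x)-F(x)|>1/20$.
\end{proposition}

\section{Removing Noise Without Independent Copies}\label{sec:noise}

Let $Y$ be a function of independent variables $\omega=(\omega_1,\dots,\omega_N)$, and suppose we want $\sigma(\E Y)$. We could apply $\sigma$ to an average of $r$ independent copies of $Y$, but this takes $r$ samples of every $\omega_i$. In our application, each sample costs a neuron. We show that $1+o(1)$ samples per variable are enough.

Let $\omega^1,\dots,\omega^r$ be independent copies of $\omega$, and let $C_{s,i}$ be independent exponential clocks of rate one. For $t>0$ define
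\begin{equation}\label{eq:copies}
\omega^s(t)_i=\begin{cases}\omega^s_i& C_{s,i}\le t,\\ \omega_i&\text{otherwise,}\end{cases}
\qquad\qquad Y_t=\frac1r\sum_{s=1}^rY(\omega^s(t)).
\end{equation}
Each $\omega^s(t)$ has the law of $\omega$. All of these copies together, over all $s$ and all $t\le\tau$, use at most $1+r\tau$ samples of each variable in expectation.

\begin{theorem}\label{thm:extrap}
For every integer $r\ge2$ and every $\tau>0$, there are times $t_1,\dots,t_J\in(0,\tau]$ and reals $a_1,\dots,a_J$ with $\sum_ja_j=1$ such that, for every $N$, every product distribution and every square-integrable $Y$,
\[
\Bigl|\sum_{j=1}^Ja_j\,\E\sigma(Y_{t_j})-\sigma(\E Y)\Bigr|\le\sqrt{\Var(Y)/r}.
\]
The same holds for $\rho$ in place of $\sigma$, with twice the error.
\end{theorem}

The coefficients do not depend on $N$, on $Y$ or on the distribution. The reason is that $t\mapsto\E\sigma(Y_t)$ extends holomorphically to a sector of the complex plane, with a bound that depends only on $r$ and $\Var(Y)$. Its values at tiny times therefore determine its value at a large time, when the copies are almost independent.

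\subsection{Making a Deep Network Tolerate Noise}

From now on we work in the units of the outline, so a layer is the map $h\mapsto Wh+\sqrt n\,b$, and errors in the output are measured against $\sqrt n$.

\begin{definition}
A \emph{$(B,m)$-template} is a network with one output in which each hidden layer has at most $Bn$ units, at most $m$ of them ReLUs and the rest ramps. Each of its matrices $[W\ b]$ has spectral norm at most $B$ and entries at most $B/\sqrt n$ in absolute value.
\end{definition}

\begin{definition}
A \emph{sharing pattern} is a finite set $V$ with a random partition of $V$. Its \emph{cost} is the expected number of blocks. Given independent real random variables $\zeta_1,\dots,\zeta_N$, the array $\zeta^V\in\R^{N\times V}$ is generated as follows. Independently for each $i$, draw a partition and one independent sample of $\zeta_i$ for each block. The entry $(i,v)$ is the sample of the block containing $v$.
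\end{definition}

\begin{theorem}\label{thm:stable}
Fix $l,B,K\ge1$ and $\theta\in(0,1)$. There are a sharing pattern $V$ of cost at most $1+\theta$ and constants $B',n_0$ such that the following holds for $n\ge n_0$. For every $(B,m)$-template $\Phi$ of depth $l$ on $\R^N$, with $N\le Bn$, there is a $(B',m)$-template $\Psi$ of depth $l$ on $\R^{N\times V}$ such that
\[
\E\bigl(\Psi(\zeta^V)-\Phi(\E\zeta)\bigr)^2\le\theta n
\]
whenever $\zeta_1,\dots,\zeta_N$ are independent, $\norm{\E\zeta}\le B\sqrt n$, and $\E(\zeta_i-\E\zeta_i)^4\le K$ for all $i$.
\end{theorem}

Thus input noise of any constant size can be tolerated with no extra layers, no extra ReLUs and almost no extra samples. To prove this we apply Theorem \ref{thm:extrap} at one layer after another, which creates $O(1)$ copies of every unit. We then write each copy of a ReLU as a ramp plus an overflow above a high threshold, and show that all copies can share a single overflow unit. Both proofs are in Appendix \ref{app:noise}.

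\section{Discussion/Future Work}

For bounded targets of fixed depth and large width, and error measured on data, neither extra width nor extra depth is needed for pruning to match training. Several questions remain.

The first is quantitative. All our steps are effective, but Theorem \ref{thm:extrap} is invoked $O(l^2)$ times, and the size of its coefficients in one step sets the noise level of the next. This is why $n_0$ is of tower type. We prove no matching lower bound, and it would be valuable to identify conditions on trained networks under which a moderate width suffices. Second, we do not know whether the moment condition in Theorem \ref{thm:narrow} or the bound on the entries can be dropped. Third, our procedure needs the target, so it does not avoid the computational cost of learning. Convolutional and attention layers are also left open.

\appendix

\section{Proofs of Section \ref{sec:main}}\label{app:main}

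In both appendices, $O(\cdot)$ hides quantities that depend only on the parameters of the statement and on constants already chosen. They never depend on $n$, on the input dimension, on the target's weights or on the input. This appendix uses Theorems \ref{thm:extrap} and \ref{thm:stable}, whose proofs do not rely on it.

We first show that a fixed combination of pruned neurons is a nearly unbiased estimate of one target neuron.

\begin{lemma}\label{lem:neuron}
Fix $A\ge1$ and $\theta,\eta\in(0,1)$. There are $\lambda,K>0$ and reals $a_1,\dots,a_J$ with $\sum_ja_j=1$ such that, for every vector $w$ with $\norm w_\infty\le A/\sqrt n$, there are random vectors $w^1,\dots,w^J$ with the following properties.
\begin{enumerate}
\item For each $j$, a row of independent $U([-1/\sqrt n,1/\sqrt n])$ weights can be randomly pruned, keeping each weight with probability at most $\theta$, so that the result has the law of $\lambda w^j$.
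\item For every $x$ with $\norm x\le A\sqrt n$, the quantities $z=\inner{w,x}$ and $y^j=\inner{w^j,x}$ satisfy
\[
\E y^j=z,\qquad \E(y^j-z)^4\le K,\qquad \Bigl|\sum_ja_j\E\sigma(y^j)-\sigma(z)\Bigr|\le\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=\theta/4$ and $\lambda=p/(2A)$. Let $X_k=\beta_k(\sqrt n\,w_k+AU_k)/p$, where $\beta_k\sim\mathrm{Bernoulli}(p)$ and $U_k\sim U([-1,1])$ are all independent. Then $\E X_k=\sqrt n\,w_k$. Given $\beta_k=1$, the variable $\lambda X_k$ is uniform on a subinterval of $[-1,1]$ of length one.

The function $Y(X)=\inner{X,x}/\sqrt n$ has mean $z$ and variance at most $(A/\lambda)^2$. Take an integer $r\ge(A/\lambda\eta)^2$ and $\tau=p/r^2$, and let $t_j,a_j$ be given by Theorem \ref{thm:extrap}. With copies as in (\ref{eq:copies}), define
\[
w^j=\frac1{r\sqrt n}\sum_{s=1}^rX^s(t_j).
\]
Then $y^j=Y_{t_j}$, which gives the claims on the mean and the bias. The coordinates of $w^j$ are independent and bounded by $1/(\lambda\sqrt n)$, so $\E(y^j-z)^4\le3(2A/\lambda)^4$.

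For the first property, consider $\lambda\sqrt n\,w^j_k\in[-1,1]$. If none of the $r$ clocks of coordinate $k$ has rung by time $t_j$, it equals $\lambda X_k$, which has an atom at zero and otherwise a density of at most $p$. Some clock has rung with probability at most $r\tau$. In that case, condition on the clocks and the Bernoulli variables. The value is then either zero, or a sum containing an independent uniform variable on an interval of length at least $1/r$. Hence the law of $\lambda\sqrt n\,w_k^j$ is an atom at zero plus a density $f\le p+r^2\tau=2p$. If the $k$-th random weight equals $u/\sqrt n$, keep it with probability $2f(u)\le\theta$, independently for each $k$. Since $u$ has density $1/2$, the pruned weight has the required law.
\end{proof}

To treat networks with and without biases together, we allow a more general source of constants.

\begin{definition}
A \emph{host} is a ReLU network without biases, with independent $U([-1/\sqrt n,1/\sqrt n])$ weights, in which layer $k$ receives an extra input vector $e_k$, called its \emph{anchor}. Given vectors $v_k$ with $\norm{v_k}_\infty\le B/\sqrt n$, the anchors are \emph{valid} if $\inner{v_k,e_k}=1$ and $\norm{e_k}\le B\sqrt n$ for all $k$.
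\end{definition}

Ordinary biases are the one-dimensional case $e_k=\sqrt n$, $v_k=1/\sqrt n$. We now prove that a host needs one neuron for each ReLU of a template, and almost none for its ramps.

\begin{proposition}\label{prop:host}
Fix $l,B\ge1$ and $\theta\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $\Phi$ be a $(B,m)$-template of depth $l$. Let $H$ be a host of depth $l$ with the same input dimension and at least $m+\theta n$ neurons in each hidden layer. There is a randomized pruning $\widetilde H$ of $H$, which depends on $\Phi$ and the $v_k$ but not on the input or the anchors, such that:
\begin{enumerate}
\item each weight is kept with probability at most $\theta$, and only the first $m+\theta n$ neurons of each hidden layer are used;
\item for every $x$ with $\norm x\le B\sqrt n$ and all valid anchors, $\Prob\bigl[|c\,\widetilde H(x)-\Phi(x)|>\theta\sqrt n\bigr]\le\theta$.
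\end{enumerate}
If the first layer of $\Phi$ has no biases and no ramps, the anchor $e_1$ may be omitted.
\end{proposition}

\begin{proof}
Let $z_i$ be the pre-activations of the first layer of $\Phi$. Since $1=\inner{v_1,e_1}$, both $z_i$ and $z_i-1$ are linear forms in $(x,e_1)$ with coefficients at most $2B^2/\sqrt n$. So Lemma \ref{lem:neuron} applies to these forms with $A=2B^2$. We use it with the given $\theta$ and with $\eta=\theta/(8B^{l+1})$. The anchor $e_1$ is needed only for biases and for the forms $z_i-1$, which will be used only for ramps.

We argue by induction on $l$. If $l=1$, prune the output neuron to the law of $\lambda w^1$ and take $c=1/\lambda$. The error has variance $O(1)$, and Chebyshev's inequality gives the claim. Now let $l\ge2$. Write $\Phi(x)=\Phi_+(h)$, where $h\in\R^N$ is the first activation vector and $\Phi_+$ is a $(B,m)$-template of depth $l-1$. We have $N\le Bn$ and $\norm h\le\norm z\le2B^2\sqrt n$.

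\emph{Estimating one unit.} Fix a unit $i$. Let $y^j$ and $\tilde y^j$ be the variables of Lemma \ref{lem:neuron} for the forms $z_i$ and $z_i-1$. Let $y,y'$ be copies of $y^1$, and let $\xi\sim\mathrm{Bernoulli}(q)$ with $q=\theta/(16JB)$. Take all of these to be independent, and define
\[
\zeta_i=\begin{cases}
\sigma(y)+\dfrac\xi q\Bigl(\sum_ja_j\sigma(y^j)-\sigma(y')\Bigr)&\text{if unit $i$ is a ReLU},\\[3mm]
\dfrac\xi q\sum_ja_j\bigl(\sigma(y^j)-\sigma(\tilde y^j)\bigr)&\text{if unit $i$ is a ramp}.
\end{cases}
\]
Then $|\E\zeta_i-h_i|\le2\eta$. Since $\Phi_+$ is $B^{l-1}$-Lipschitz,
\begin{equation}\label{eq:bias}
|\Phi_+(\E\zeta)-\Phi(x)|\le2\eta B^{l-1}\sqrt{Bn}\le\theta\sqrt n/4 .
\end{equation}
Suppose we replace each $y$-variable by its mean. As $\sum_ja_j=1$, the first expression becomes $h_i$, and the second becomes $\xi h_i/q\in[0,1/q]$. The replacement changes $\zeta_i$ by at most a constant times the sum of the deviations of the $y$-variables. So $\E(\zeta_i-\E\zeta_i)^4=O(1)$, however large $z_i$ is. Also $\norm{\E\zeta}\le4B^2\sqrt n$.

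\emph{Redesigning the upper layers.} Apply Theorem \ref{thm:stable} to $\Phi_+$ with these bounds and with accuracy $\min\{(\theta/4)^3,\theta/(4B)\}$. This gives a pattern $V$ and an $(O(1),m)$-template $\Psi$, neither depending on $x$ or the anchors. By Markov's inequality,
\begin{equation}\label{eq:stab}
\Prob\bigl[|\Psi(\zeta^V)-\Phi_+(\E\zeta)|>\theta\sqrt n/4\bigr]\le\theta/4 .
\end{equation}

\emph{Pruning the first layer.} Draw the \emph{design} $\Theta$, which consists of the partitions and of the bit $\xi$ of every sample in $\zeta^V$. A sample needs one neuron if its unit is a ReLU, and at most $2J$ further neurons if its bit is $1$. The first layer of $\Phi$ has $m_1\le\min\{m,Bn\}$ ReLUs, so the expected number of neurons needed is at most
\[
\Bigl(1+\frac\theta{4B}\Bigr)(m_1+2JqBn)\le m+\theta n/2 .
\]
This number is a sum of $N$ independent terms of size $O(1)$. For large $n$, it therefore exceeds $m+\theta n$ with probability at most $\theta/4$. If it does, we prune everything.

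Otherwise, assign distinct neurons of the first layer of $H$ to the $y$-variables that are needed, and prune their rows by Lemma \ref{lem:neuron}. A neuron assigned to $y$ outputs $\lambda\sigma(y)$. Let $g$ be the vector of these outputs. The array $\zeta^V$ is then realized as $Lg$, for a matrix $L$ that depends only on $\Theta$. Each row and each column of $L$ has $O(1)$ nonzero entries, each of size $O(1)$. Hence $\Psi\circ L$ is a $(B'',m)$-template of depth $l-1$ with $B''=O(1)$. Each unit $i$ accounts for $O(1)$ neurons, so $\E[\norm g^2\mid\Theta]=O(\norm z^2+n)=O(n)$. After increasing $B''\ge B$, we have $\norm g\le B''\sqrt n$ with probability at least $1-\theta/4$.

\emph{Pruning the other layers.} The remaining layers of $H$ form a host with input $g$, and their weights are independent of $\Theta$ and $g$. Apply the induction hypothesis to $\Psi\circ L$ with parameters $B''$ and $\theta/4$. The constant $c$ it provides does not depend on $\Theta$. Given $\Theta$ and $g$ with $\norm g\le B''\sqrt n$, we have $|c\,\widetilde H(x)-\Psi(Lg)|\le\theta\sqrt n/4$ with probability at least $1-\theta/4$. Together with (\ref{eq:bias}), (\ref{eq:stab}) and a union bound over the four failure events, this proves the claim.
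\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Multiply inputs, activations and outputs by $\sqrt n$, so that $\norm x\le\sqrt n$. Let $\theta>0$ be small and $n$ large. In each hidden layer of $F$, delete a uniformly random set of $\lceil3\theta n\rceil$ neurons. The result is a $(B,m)$-template $\Phi$ with $m=n-\lceil3\theta n\rceil$.

The activation vectors $h_k$ of $F$ satisfy $\norm{h_k}\le2(2B)^k\sqrt n$. The deleted part of $h_k$ has expected squared norm at most $4\theta\norm{h_k}^2$. Performing the deletions one layer at a time, from the top down, gives $\E|\Phi(x)-F(x)|\le C\sqrt{\theta n}$, where $C$ depends only on $l$ and $B$. Thus
\begin{equation}\label{eq:drop}
\Prob\bigl[|\Phi(x)-F(x)|>\theta^{1/4}\sqrt n\bigr]\le C\theta^{1/4}.
\end{equation}
We claim that, given $\Phi$, we can prune $G$ so that each weight is kept with probability at most $\theta$ and, for each $x$,
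\begin{equation}\label{eq:claim}
\Prob\bigl[|c\,\widetilde G(x)-\Phi(x)|>\theta\sqrt n\bigr]\le2\theta .
\end{equation}
With biases, $G$ is a host and the claim follows from Proposition \ref{prop:host}.

Without biases, $\widetilde G$ and $\Phi$ are positively homogeneous, so we may assume $\norm x=\sqrt n$. We build anchors from \emph{reference neurons}: reserve $\lceil\theta n\rceil$ neurons in each odd hidden layer and one in each even hidden layer. At least $m+\theta n$ neurons remain in every layer. A reference neuron in layer $1$ keeps its weights of absolute value at most $\theta/\sqrt n$. A reference neuron in a later layer keeps only those weights that come from reference neurons and lie in $[0,\theta/\sqrt n]$. Let $u_k$ be the vector of reference activations in layer $k$. Let $w'$ be the pruned row of the reference neuron in layer $2$. If $l=2$, draw $w'$ independently from the same law.

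Set $\kappa=\inner{w',u_1}/\sqrt n$. The pre-activations of the reference neurons in layer $1$ are i.i.d.\ and symmetric, with variance $\theta^3/3$ and fourth moment at most $3\theta^4$. By H\"older's inequality, the mean of each entry of $u_1$ is bounded below by a positive function of $\theta$. For $k\ge2$ we have $u_k=\kappa u_k^\circ$, where $u^\circ_k$ is determined by the reference weights and does not depend on $x$. Here $u_2^\circ=\sqrt n$. For odd $k$, the entries of $u_k^\circ$ are $u_{k-1}^\circ/\sqrt n$ times i.i.d.\ variables in $[0,\theta]$ with positive mean. For even $k\ge4$, the scalar $\sqrt n\,u_k^\circ$ is the sum of the entries of $u_{k-1}^\circ$, weighted by further such variables. So Chebyshev's inequality gives a constant $B_1=B_1(\theta,l,B)\ge B$ such that, with probability $1-O(1/n)$,
\[
1/B_1\le\kappa\le1,\qquad\norm{u_1}/\kappa\le B_1\sqrt n,\qquad\sqrt n/B_1\le\norm{u_k^\circ}\le B_1\sqrt n\quad(2\le k<l).
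\]
Define $v_2=w'/\sqrt n$ and $v_{k+1}=u_k^\circ/\norm{u_k^\circ}^2$ for $2\le k<l$. These vectors do not depend on $x$. If one of them has an entry larger than $B_1/\sqrt n$, prune everything.

Condition on the reference weights and on the displayed event. On input $x/\kappa$, the non-reference neurons of $G$ form a host with valid anchors $e_2=u_1/\kappa$ and $e_{k+1}=u_k^\circ$. The first layer of $\Phi$ has no biases or ramps. So Proposition \ref{prop:host} applies at $x/\kappa$, with $B_1$ in place of $B$. Multiplying its conclusion by $\kappa\le1$ gives (\ref{eq:claim}).

Return to the original units. By (\ref{eq:drop}) and (\ref{eq:claim}), for each $x\in\mathcal X$ the error $|c\,\widetilde G(x)-F(x)|$ exceeds $2\theta^{1/4}$ with probability at most $(C+2)\theta^{1/4}$. Choose $\theta$ so that $2\theta^{1/4}\le\epsilon$, $(C+2)\theta^{1/4}\le\epsilon\delta/2$ and $l\theta/\gamma\le\delta/2$. By Fubini's theorem and Markov's inequality, the bad inputs have $\mathcal D$-measure above $\epsilon$ with probability at most $\delta/2$. By Markov's inequality again, some layer keeps more than a $\gamma$ fraction of its weights with probability at most $\delta/2$.
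\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
In scaled units, replace every $\sigma(z)$ in $F$ by $\min\{\sigma(z),R\}=R\rho(z/R)$, where $R\ge1$. This gives an $(RB,0)$-template $\Phi$. By the moment condition, truncating a true activation vector changes it by at most $Bn/R^2$ in expected squared norm over $x\sim\mathcal D$. Truncating one layer at a time, from the top down, gives $\E_x|\Phi(x)-F(x)|\le lB^{l+1}\sqrt n/R$. Choose $R$ so that this is at most $\epsilon^2\sqrt n/4$. Then $|\Phi-F|\le\epsilon\sqrt n/2$ outside a set of measure $\epsilon/2$. Apply Proposition \ref{prop:host} with $m=0$ and $\theta=\epsilon\gamma\delta/(4l)$, and conclude by Markov's inequality as above.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
Fix $F\in\mathcal F_B$ whose loss is within $\epsilon/2$ of the infimum, and apply Theorem \ref{thm:main} with accuracy $\epsilon/16$. Clipping does not increase the loss of $F$. The squared loss of a clipped prediction is $4$-Lipschitz and bounded by $4$, so the loss of $\mathrm{clip}(c\,\widetilde G)$ is at most $L_{\mathcal D}(F)+8\cdot\epsilon/16$.
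\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
Let $Q$ be an orthogonal matrix with entries $\pm1/\sqrt n$. For $S\in\{\pm1/\sqrt n\}^{n\times n}$, let $F_S(x)=n^{-1/2}\sum_i\sigma(([S\ Q]x)_i)$. For large $n$, at least half of these matrices have $\norm S_2\le3$, and then $F_S$ is $4$-bounded.

Suppose $S$ and $S'$ differ in $D$ entries. Some column $j$ contains $D_j\ge D/n$ of them. Let $\mathbf 1_j$ be the $j$-th standard basis vector and $x=(\mathbf 1_j,-Q^\top S\mathbf 1_j)/\sqrt2\in\mathcal X$. Then $F_S(\pm x)=0$, while $F_{S'}(x)+F_{S'}(-x)=\sqrt2D_j/n$. So $\sup_{\mathcal X}|F_S-F_{S'}|\ge D/(\sqrt2n^2)$. It follows that the matrices $S$ for which $F_S$ is within $1/20$ of a given function lie in a Hamming ball of radius $0.15n^2$, which has at most $2^{0.61n^2}$ elements.

The network $G$ has at most $3n^2$ weights, hence at most $2^{0.25n^2}$ masks that keep at most $1\%$ of them. So for every $G$, at most $2^{0.86n^2}$ of the $2^{n^2}$ targets are approximated. Averaging over the $4$-bounded targets gives one that is approximated with probability at most $2^{1-0.14n^2}\le2^{-n^2/10}$.
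\end{proof}

\section{Proofs of Section \ref{sec:noise}}\label{app:noise}

For $r\ge2$, let $\mathcal S_r=\{t\in\mathbb C\setminus\{0\}:|\arg t|<\pi/r\}$. We start by extrapolating bounded holomorphic functions on this sector.

\begin{lemma}\label{lem:holo}
For all $\tau,t_*,\beta>0$ there are $t_1,\dots,t_J\in(0,\tau]$ and reals $a_j$ with $\sum_ja_j=1$ such that every bounded holomorphic function $u$ on $\mathcal S_r$ satisfies $|\sum_ja_ju(t_j)-u(t_*)|\le\beta\sup|u|$.
\end{lemma}

\begin{proof}
The map $\varphi(t)=(t^{r/2}-\tau^{r/2})/(t^{r/2}+\tau^{r/2})$ sends $\mathcal S_r$ conformally onto the unit disc. It sends $(0,\tau]$ onto $(-1,0]$, and $t_*$ to some $w_*\in(-1,1)$. Assume $\sup|u|\le1$, so that the Taylor coefficients of $u\circ\varphi^{-1}$ are at most $1$ in modulus. Write $u\circ\varphi^{-1}=P+R$, where $P$ is the Taylor polynomial of degree $D$. Then $|R(w)|\le|w|^{D+1}/(1-|w|)$. Fix $D\ge1$ so that this bound is at most $\beta/2$ at $w_*$.

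Take the nodes $w_j=-(j-1)h$ for $1\le j\le D+1$, where $0<h\le1/(2D)$, and let $t_j=\varphi^{-1}(w_j)$. Let $a_j$ be the Lagrange basis polynomials of these nodes, evaluated at $w_*$. Then $\sum_ja_j=1$, $\sum_ja_jP(w_j)=P(w_*)$ and $|a_j|\le(2/h)^D$. Since $|R(w_j)|\le2(Dh)^{D+1}$, we get $\sum_j|a_jR(w_j)|\le\beta/2$ for small $h$, uniformly in $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extrap}]
Let $z=\E Y$, $\varsigma^2=\Var(Y)$ and $u(t)=\E|Y_t|-|z|$. We have $\sigma(y)=(y+|y|)/2$ and $\E Y_t=z$. So for coefficients summing to one, the quantity to be bounded is $\frac12|\sum_ja_ju(t_j)|$.

Let $\E_i$ denote averaging over $\omega_i$, and let $T_t=\prod_i\bigl(e^{-t}I+(1-e^{-t})\E_i\bigr)$. For $t>0$ we have $\E[f(\omega^s(t))\mid\omega]=T_tf(\omega)$, and the $r$ copies are independent given $\omega$. The operator $T_t$ is a polynomial in $e^{-t}$, so it is defined for complex $t$. It preserves means. On $L^2$, it multiplies the Hoeffding component indexed by $I\subseteq[N]$ by $e^{-t|I|}$. Thus it is a contraction on $L^2$ when $\mathrm{Re}\,t\ge0$, and on $L^\infty$ when $t>0$. Stein's interpolation theorem then shows that it is a contraction on complex $L^p$ for $2\le p<\infty$ and $|\arg t|<\pi/p$ \cite[Chapter III, Theorem 1]{stein}. In particular,
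\begin{equation}\label{eq:stein}
\norm{T_tf}_p\le\norm f_p\qquad\text{for }t\in\mathcal S_r\text{ and }2\le p\le r .
\end{equation}

\emph{Large times.} Two different copies have covariance $\norm{T_t(Y-z)}_2^2\le e^{-2t}\varsigma^2$. At $t_*=\frac12\ln r$ this gives
\begin{equation}\label{eq:large}
|u(t_*)|\le\sqrt{\Var(Y_{t_*})}\le\varsigma\sqrt{2/r}.
\end{equation}

\emph{Holomorphic extension.} For $\nu\in\R$, let $f=\exp(i\nu(Y-z)/r)$ and $\chi_\nu(t)=\E(T_tf)^r$. This is an entire function of $t$. For $t>0$, conditional independence gives $\chi_\nu(t)=\E e^{i\nu(Y_t-z)}$. For $t\in\mathcal S_r$, (\ref{eq:stein}) gives $|\chi_\nu(t)|\le1$.

We also need a bound for small $\nu$. Write $f=\mu+g$ with $\mu=\E f$. Then $|\mu|\le1$, $|1-\mu|\le\nu^2\varsigma^2/(2r^2)$ and $|g|\le2$. Moreover $\norm g_2^2\le\E|f-1|^2\le\nu^2\varsigma^2/r^2$, so $\norm g_p^p\le2^{p-2}\nu^2\varsigma^2/r^2$ for $p\ge2$. Expand $(\mu+T_tg)^r$. The linear term has mean zero, and (\ref{eq:stein}) bounds the others, so for $t\in\mathcal S_r$,
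\[
|\chi_\nu(t)-1|\le|\mu^r-1|+\sum_{p=2}^r\binom rp\norm g_p^p\le3^r\nu^2\varsigma^2 .
\]
The identity $|y|=\frac1\pi\int_\R(1-\cos\nu y)\,\nu^{-2}\,d\nu$ shows that, for $t>0$,
\[
u(t)=\frac1\pi\int_\R e^{i\nu z}\,\frac{1-\chi_\nu(t)}{\nu^2}\,d\nu ,
\]
because the imaginary part of the integrand is odd in $\nu$. For all $t\in\mathcal S_r$, the integrand is bounded in modulus by $\min\{2/\nu^2,3^r\varsigma^2\}$. Hence the integral extends $u$ holomorphically to $\mathcal S_r$, with $|u|\le2\cdot3^{r/2}\varsigma$.

Apply Lemma \ref{lem:holo} with $\beta=3^{-r/2}/(4\sqrt r)$. Together with (\ref{eq:large}), it gives
\[
\tfrac12\Bigl|\sum_ja_ju(t_j)\Bigr|\le\tfrac12\bigl(\sqrt2+\tfrac12\bigr)\varsigma/\sqrt r\le\varsigma/\sqrt r .
\]
For the ramp, apply this bound to $Y$ and to $Y-1$.
\end{proof}

Next we show that independent noise stays spread out as it passes through a network. A Lipschitz bound alone would only control its total squared norm.

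\begin{lemma}\label{lem:spread}
Fix integers $l,C\ge1$ and $K,\beta>0$. There is $M\ge1$ with the following property. Let $\omega_1,\dots,\omega_N$ be independent random vectors in $\R^C$, with $N\le Cn$ and $\E\norm{\omega_i-\E\omega_i}^4\le K$. Let $\Lambda$ be a composition of at most $l$ affine maps, each $C$-Lipschitz and with at most $Cn$ outputs, separated by coordinatewise ReLUs and ramps. Then
\[
\Lambda(\omega)-\E\Lambda(\omega)=P+Q,\qquad\text{where}\quad\max_k\E P_k^4\le M\quad\text{and}\quad\E\norm Q^2\le\beta^2n .
\]
\end{lemma}

\begin{proof}
Let $\omega_i'=\omega_i$ if $\norm{\omega_i-\E\omega_i}\le T$, and $\omega_i'=\E\omega_i$ otherwise. Then $\E\norm{\omega-\omega'}^2\le CKn/T^2$. Obtain $\Lambda'$ from $\Lambda$ by convolving each activation with the uniform density on $[-\alpha,\alpha]$. A smoothed activation is $1$-Lipschitz, is within $\alpha$ of the original, and has a $(1/\alpha)$-Lipschitz derivative. Thus $\norm{\Lambda-\Lambda'}=O(\alpha\sqrt n)$ everywhere. Fix $T$ and $\alpha$ so that $\E\norm{\Lambda(\omega)-\Lambda'(\omega')}^2\le\beta^2n$, and let $P=\Lambda'(\omega')-\E\Lambda'(\omega')$. The remainder $Q$ is the centered difference, so it satisfies the required bound.

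At each stage of the computation of $\Lambda'(\omega')$, let $\Delta$ be the matrix whose $i$-th column is the change in the current vector when $\omega_i'$ alone is replaced by an independent copy. At the input, the columns have disjoint supports, so $\norm\Delta_2\le2T$. An affine map multiplies $\norm\Delta_2$ by at most $C$. A layer of smoothed activations $\psi_k$, applied at the point $y$, turns $\Delta_{ki}$ into
\[
\psi_k'(y_k)\Delta_{ki}+E_{ki},\qquad|E_{ki}|\le\Delta_{ki}^2/(2\alpha).
\]
Every row and every column of $\Delta$ has Euclidean norm at most $\norm\Delta_2$. So every row and every column of $E$ has absolute sum at most $\norm\Delta_2^2/(2\alpha)$, and by Schur's test $\norm E_2$ obeys the same bound. By induction over the layers, there is a constant $D\ge1$ such that at the output $\norm\Delta_2\le D$ always. In particular, $\sum_i\Delta_{ki}^2\le D^2$ for every $k$.

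The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that $\Var(f)\le\sum_i\E(f-f^{(i)})_+^2$, where $f^{(i)}$ is $f$ with the $i$-th variable resampled. Applied to $P_k$, it gives $\E P_k^2\le D^2$. Since $(P_k^2-(P_k+\Delta_{ki})^2)_+\le2|P_k\Delta_{ki}|$, it also gives $\Var(P_k^2)\le4D^2\,\E P_k^2$. Hence $\E P_k^4\le5D^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $A_k$ and $\psi_k$ be the affine maps and the coordinatewise activations of $\Phi$. Let $z_k$ be the pre-activation vector of layer $k$ at the input $\E\zeta$. Then $z_l=\Phi(\E\zeta)$ and $\norm{z_k}=O(\sqrt n)$. Fix $\eta=\sqrt\theta/(4lB^l)$.

\emph{Step 1: removing the bias.} For $k=1,\dots,l$ we construct a sharing pattern $V_k$ and a network $Y_k$ of depth $k$ on $\R^{N\times V_k}$. We also write $Y_k$ for the random vector $Y_k(\zeta^{V_k})$. The construction maintains the following properties.
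\begin{enumerate}
\item[(a)] The cost of $V_k$ is at most $(1+\theta/(2l))^{k-1}$.
\item[(b)] For $k'<k$, hidden layer $k'$ of $Y_k$ consists of $O(1)$ copies of hidden layer $k'$ of $\Phi$. On input $\zeta^{V_k}$, the pre-activation vector of each copy has mean $\E Y_{k'}$.
\item[(c)] Each weight matrix of $Y_k$ consists of $O(1)$ blocks, each an $O(1)$ multiple of the corresponding matrix of $\Phi$. Each copy has the same biases as in $\Phi$.
\item[(d)] $\norm{\E Y_k-z_k}\le(k-1)B^{k-1}\eta\sqrt n$.
\end{enumerate}
Start with a singleton $V_1$ and $Y_1=A_1$. Suppose $V_k$ and $Y_k$ are given. By (c), $Y_k$ is $O(1)$-Lipschitz. Its $O(n)$ inputs have variance $O(1)$, so $\E\norm{Y_k-\E Y_k}^2\le M_k^2n$ for a constant $M_k$. Choose $r\ge2$ with $2M_k/\sqrt r\le\eta$, let $\tau=\theta/(2lr)$, and take $t_j,a_j$ from Theorem \ref{thm:extrap}.

Let $\omega_i$ consist of the partition and the samples that generate row $i$ of $\zeta^{V_k}$. These variables are independent. Form the copies $\omega^s(t_j)$ as in (\ref{eq:copies}), with the same clocks for all $j$. Together they give an array indexed by $[N]\times V_{k+1}$, where $V_{k+1}=V_k\times[J]\times[r]$. Place two elements of $V_{k+1}$ in the same block if they refer to the same sample. This defines a sharing pattern, since the law of the partition does not depend on $i$ or $\zeta$, and the samples are independent of the partition. A new copy of $\omega_i$ is used only if its clock rings by time $\tau$. So the cost grows by a factor of at most $1+r\tau$, which gives (a). Define
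\[
\bar Y_j=\frac1r\sum_{s=1}^rY_k(\omega^s(t_j)),\qquad Y_{k+1}=A_{k+1}\Bigl(\sum_{j=1}^Ja_j\,\psi_k(\bar Y_j)\Bigr).
\]
Both averages can be absorbed into the adjacent affine maps, so $Y_{k+1}$ has depth $k+1$ and satisfies (c). Each $\omega^s(t_j)$ has the law of $\omega$, which gives (b). Applying Theorem \ref{thm:extrap} to each coordinate of $Y_k$ gives
\[
\Bigl\|\sum_ja_j\E\psi_k(\bar Y_j)-\psi_k(\E Y_k)\Bigr\|\le\frac{2M_k\sqrt n}{\sqrt r}\le\eta\sqrt n .
\]
Therefore $\norm{\E Y_{k+1}-z_{k+1}}\le B(\eta\sqrt n+\norm{\E Y_k-z_k})$, which gives (d).

Set $V=V_l$. Its cost is at most $e^{\theta/2}\le1+\theta$, and $|\E Y_l-\Phi(\E\zeta)|\le\sqrt{\theta n}/4$.

\emph{Step 2: bounding the variance.} The rows of $\zeta^V$ are independent vectors in $\R^V$ with fourth central moments $O(1)$. So Lemma \ref{lem:spread} applies to the output of $Y_l$ and to each of its pre-activation vectors, with a parameter $\beta$ that we choose below and a corresponding constant $M=M(\beta)$. For the scalar output it gives
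\begin{equation}\label{eq:var}
\Var(Y_l)\le2\sqrt M+2\beta^2n .
\end{equation}

\emph{Step 3: merging the ReLUs.} The network $Y_l$ has too many ReLUs. Fix a hidden layer, and let $y^1,\dots,y^C$ be the pre-activation vectors of its copies. For $R\ge1$ and a ReLU unit $i$,
\[
\sigma(y_i^s)=R\,\rho(y_i^s/R)+\sigma(y_i^s-R).
\]
Replace the last term by $\sigma(y_i^1-R)$ for every $s$, and do this in every hidden layer. Call the resulting network $\Psi$. Each ReLU of $\Phi$ is now represented by one ReLU and $C$ ramps. By (b) and (c), $\Psi$ is a $(B',m)$-template of depth $l$, with $B'$ depending on $R$ and the earlier constants.

For the rest of the proof, $O(\cdot)$ does not depend on $\beta$, $M$ or $R$. The map from $(y^1,\dots,y^C)$ to the modified activations is $(1+\sqrt C)$-Lipschitz for every $R$. Modify the layers one at a time, from the top down. This shows that $|\Psi-Y_l|$ is at most $O(1)$ times the sum, over the layers and their copies $s$, of the norms of the error vectors
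\[
\mathrm{err}^s_i=\sigma(y_i^s-R)-\sigma(y_i^1-R),
\]
where the $y^s$ are computed in the unmodified network $Y_l$.

By (b) and (d), all copies in a layer have the same mean $\mu$, and $\norm\mu=O(\sqrt n)$. Write $y^s=\mu+P^s+Q^s$ as in Lemma \ref{lem:spread}, and let $P_i^*=\max\{|P_i^s|,|P_i^1|\}$. Then
\[
|\mathrm{err}^s_i|\le|Q_i^s|+|Q_i^1|+2P_i^*\cdot\mathbf 1\bigl\{|\mu_i|>R/2\ \text{ or }\ P_i^*>R/2\bigr\}.
\]
There are $O(n/R^2)$ indices with $|\mu_i|>R/2$, and each has $\E(P_i^*)^2=O(M)$. For every index, the fourth moment bound gives $\E[(P_i^*)^2\mathbf 1\{P_i^*>R/2\}]=O(M/R^2)$. Hence
\begin{equation}\label{eq:merge}
\E\bigl(\Psi(\zeta^V)-Y_l\bigr)^2=O\bigl(\beta^2+M/R^2\bigr)\,n .
\end{equation}
Choose $\beta$ small, then $R$ large, and then $n_0$ large, so that (\ref{eq:var}) and (\ref{eq:merge}) are each at most $\theta n/16$. Combined with the bias bound of Step 1, the triangle inequality in $L^2$ gives $\E(\Psi(\zeta^V)-\Phi(\E\zeta))^2\le(3/4)^2\theta n\le\theta n$. None of the constants depends on $\Phi$ or on the law of $\zeta$, and $\Psi$ depends only on $\Phi$ and these constants.
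\end{proof}

\end{document}
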